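# A Short Proof of the Ribeiro–Vignatti Concentration Inequality for Multiple Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The Ribeiro–Vignatti inequality bounds the simultaneous deviation of $k$ empirical means in terms of $K_a$, the number of sample entries that differ from a default value $a$. We give a short proof that needs no symmetrization, random permutations or Rademacher variables. Each empirical sum is cut at its first non-default term. The part before the cut is controlled by a geometric waiting time, and the part after it by Hoeffding's inequality. The proof treats $K_a$ as a random variable throughout and lowers the failure probability from $\delta$ to $2\delta^3$.*

## 1. Introduction

When $k$ means are estimated from one sample, Hoeffding's inequality and the union bound give confidence intervals whose width grows with $k$. For sparse samples, [Ribeiro and Vignatti n.d.] replace $k$ by an observable count $K_a$. Their argument follows the classical proof of uniform convergence [Anthony and Bartlett 2009, Thm. 4.3]. It symmetrizes against a second sample, averages over swaps between the two samples, counts distinct coordinate sequences, and passes to random signs.

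The radius in their theorem is random, and they leave the formal treatment of this point to future work. It matters in the symmetrization step: the event that the first sample deviates depends on the second sample through $K_a$, so the usual appeal to independence does not apply as written.

Empirical Rademacher averages [Bartlett and Mendelson 2002] offer another route to a radius of the same order. That route combines symmetrization, McDiarmid's inequality and a maximal inequality. It also underlies the related empirical bound for Boolean vectors in [Cohen and Kontorovich 2023, Thm. 5].

In this note we prove the theorem directly, by one union bound over events whose thresholds do not depend on the data. The count $K_a$ only determines how many of these events are needed, so its randomness causes no difficulty. The only outside result used is Hoeffding's inequality for a single sum.

The ingredients have precedents. Spreading the failure probability over a countable list is standard in structural risk minimization [Shawe-Taylor et al. 1998]. Sorting coordinates by their means and paying the logarithm of the rank appears in [Cohen and Kontorovich 2023]. Selecting a hypothesis with some observations and testing it on the others is the idea behind sample compression [Littlestone and Warmuth 1986]. Confidence bounds for features that are never observed are studied in [Colombi et al. 2026]. Our contribution is the decomposition in Inequality 3 and the proof that results from it.

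## 2. Definitions

Fix a constant $a$. We write a sample $(v_1,\ldots,v_m)$ of vectors in $[0,1]^k$ as a matrix with one row per vector and one column per estimator. An entry different from $a$ is called an *update*. If $k_a(v)$ denotes the number of updates in $v$, then

$$K_a=\sum_{j=1}^{m}k_a(v_j). \tag{1}$$

We number the updates in *reading order*: row by row, and from left to right within each row. For example, if $a=0$ and the rows are $(0,\,0.5,\,0)$ and $(1,\,0.2,\,0)$, then $K_0=3$ and the updates are, in order, $0.5$, $1$ and $0.2$.

We use Hoeffding's inequality [Hoeffding 1963] in the following form. If $W_1,\ldots,W_m$ are independent, take values in $[0,1]$ and have mean $\mu$, where $0\le m\le n$, then for every $t>0$,

$$\Pr\left(\Big|\sum_{j=1}^{m}(W_j-\mu)\Big|\ge t\right)\le 2e^{-2t^2/n}. \tag{2}$$

## 3. Result

**Theorem 1** (Ribeiro and Vignatti, with a smaller failure probability)**.** *Let $Y_j=(X_1^{(j)},\ldots,X_k^{(j)})$, for $1\le j\le 2n$, be i.i.d. random vectors in $[0,1]^k$ with mean $(\mu_1,\ldots,\mu_k)$, and let $K_a$ be given by Equation 1 for all $2n$ vectors. Write $Z_i^A$ and $Z_i^B$ for the averages of coordinate $i$ over $A=(Y_1,\ldots,Y_n)$ and $B=(Y_{n+1},\ldots,Y_{2n})$. For every $\delta\in(0,1/2)$ and $\bullet\in\{A,B\}$,*

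$$\Pr\left(K_a\ge1\ \text{ and }\ \max_{1\le i\le k}|Z_i^\bullet-\mu_i|\ge\sqrt{\frac8n\ln\left(\frac{2K_a}{(1-2e^{-4})\,\delta}\right)}\right)\le2\delta^3<\delta.$$

*Proof.* By symmetry it suffices to treat $A$, whose matrix has $n$ rows and at most $K_a$ updates. Put $d_i=|a-\mu_i|$ and relabel the columns so that $d_1\ge\cdots\ge d_k$. This order does not depend on the sample.

Let $w_i$ be the number of entries above the first update in column $i$, with $w_i=n$ if the column has no update. Define the *head* $H_i=w_id_i$, and set $H_i=0$ for $i>k$. If the $r$-th update lies in row $j$ and column $i$, define the *tail* $T_r=\sum_{\ell=j+1}^{n}(X_i^{(\ell)}-\mu_i)$. Set $T_r=0$ if $A$ has fewer than $r$ updates.

We first show that every sample with $K_a\ge1$ satisfies, for all $i$,

$$n\,|Z_i^A-\mu_i|\ \le\ \max_{r\le K_a+1}H_r\ +\ 1\ +\ \max_{r\le K_a}|T_r|. \tag{3}$$

Cut the sum $\sum_{j=1}^n(X_i^{(j)}-\mu_i)$ at the first update of column $i$. The first $w_i$ terms contribute $\pm H_i$. The update, if there is one, contributes at most $1$ in absolute value, and the terms after it add up to $T_r$ for some $r\le K_a$. This proves Inequality 3 for $i\le K_a+1$. If $i>K_a+1$, then some column $u\le K_a+1$ has no update, so $H_i\le nd_i\le nd_u=H_u$ and the inequality holds again.

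Next, for each fixed $r$ and $t>0$,

$$\Pr(H_r\ge t)\le e^{-t}\qquad\text{and}\qquad\Pr(|T_r|\ge t)\le2e^{-2t^2/n}. \tag{4}$$

For the first bound, assume $r\le k$, $d_r>0$ and $a\in[0,1]$, since otherwise $H_r=0$. Then $d_r\le\mathbb E|X_r^{(1)}-a|\le\Pr(X_r^{(1)}\ne a)$. The event $H_r\ge t$ requires column $r$ to begin with at least $t/d_r$ copies of $a$, which has probability at most $(1-d_r)^{t/d_r}\le e^{-t}$. For the second bound, condition on the $r$-th update lying in row $j$ and column $i$. This event is determined by $Y_1,\ldots,Y_j$, so the later rows are still i.i.d. with their original distribution, and Inequality 2 applies to $T_r$.

By Inequalities 4 and the union bound, we have

$$H_r<3\ln(r/\delta)\quad\text{and}\quad|T_r|<\sqrt{2n\ln(2r/\delta)}\qquad\text{for all }r\ge1, \tag{5}$$

except with probability at most

$$\sum_{r\ge1}\left(\frac{\delta^3}{r^3}+\frac{\delta^4}{8r^4}\right)\le\frac{17}{16}\,\delta^3\sum_{r\ge1}\frac1{r^3}\le\frac{17}{16}\cdot\frac32\,\delta^3<2\delta^3.$$

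Finally, suppose that Inequalities 5 hold and $K_a\ge1$. Put $L=\ln(2K_a/\delta)>1$ and $\eta=\sqrt{8L/n}$, so that $\eta$ is smaller than the radius in the theorem. Since $K_a+1\le2K_a$, Inequality 3 gives, for all $i$,

$$|Z_i^A-\mu_i|<\frac{3L+1+\sqrt{2nL}}{n}<\frac{4L}{n}+\sqrt{\frac{2L}{n}}=\frac{\eta^2+\eta}{2}.$$

If $\eta\le1$, the right-hand side is at most $\eta$. If $\eta>1$, then $|Z_i^A-\mu_i|\le1<\eta$. In both cases every deviation is smaller than $\eta$. □

Since $4\delta^3<\delta$, the intervals for $A$ and $B$ even hold simultaneously with failure probability below $\delta$. Moreover, the proof for $A$ uses $K_a$ only as an upper bound on the number of updates in $A$, so the count may be taken from $A$ alone.

The condition $K_a\ge1$ appears inside the probability because the radius is undefined when $K_a=0$. The same bound holds if one instead conditions on $U=\{K_a\ge1\}$, assuming $\Pr(U)>0$. Indeed, the events on which we conditioned to bound $T_r$ are disjoint and contained in $U$, so that bound gains a factor $\Pr(U)$. A head can violate Inequalities 5 only if $a\in[0,1]$ and $nd_1>3\ln2$, and in that case $\Pr(U)\ge1-e^{-2nd_1}>63/64$. The conditional failure probability is therefore at most $\frac{64}{63}\cdot\frac{51}{32}\,\delta^3<2\delta^3$.

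## References

Anthony, M. and Bartlett, P. L. (2009). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482.

Cohen, D. and Kontorovich, A. (2023). Local Glivenko–Cantelli. In *Conference on Learning Theory (COLT)*. arXiv:2209.04054.

Colombi, A., Beraha, M., Painsky, A., and Favaro, S. (2026). Confidence intervals for maximum unseen probabilities, with application to sequential sampling design. arXiv:2601.20320.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Littlestone, N. and Warmuth, M. K. (1986). Relating data compression and learnability. Manuscript, University of California, Santa Cruz.

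Ribeiro, V. M. and Vignatti, A. L. (n.d.). A concentration inequality for multiple means based on a polynomial-time computable metric. Department of Computer Science, Federal University of Paraná.

Shawe-Taylor, J., Bartlett, P. L., Williamson, R. C., and Anthony, M. (1998). Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 44(5):1926–1940.
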